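# A size-independent iteration bound for routing with one bundle per commodity

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum-delay routing is often solved by generating shortest paths and keeping one cutting-plane model per commodity. Suppose that the master problems are solved exactly, that arc utilizations are at most $\rho<1$ at the iterates and at the optimum, and that no commodity receives more than $p$ new paths. We prove that the relative error after $S$ iterations is at most $64p^2/((1-\rho)^3S^2)$, whatever the graph, the capacities, the demands and the number of commodities. For errors measured against the zero-load delay, $\rho\ge1/2$ and $S\ge p/(1-\rho)$, this bound is optimal up to an absolute factor among methods that compute shortest paths at marginal costs. With prices confined to a box, the Newton-cutting-plane algorithm of Lemaréchal, Ouorou and Petrou satisfies a similar bound, which also involves the ratio of demands to capacities. With one model for all commodities and a fixed tie-breaking rule, accuracy $\varepsilon$ can require $2^{\Omega(1/\varepsilon)}$ iterations, even with two paths per commodity.

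**Keywords** Convex optimization · Multicommodity flows · Kleinrock delay function · Column generation · Complexity

## 1 Introduction

### 1.1 The model

A directed graph has $n$ arcs, possibly parallel, with capacities $c_j>0$. It carries $K$ commodities, each with an origin, a destination and a positive demand. We identify a simple origin-destination path of commodity $k$ with the vector of $\mathbb R^n_+$ that sends the whole demand along it. The convex hull of these vectors is $X^k$. The routing problem is

$$\min\ f(y):=\sum_{j=1}^n f_j(y_j)\quad\text{s.t.}\quad y=\sum_{k=1}^K x^k,\quad x^k\in X^k, \tag{1.1}$$

where $f_j(y_j)=y_j/(c_j-y_j)$ is Kleinrock's delay, equal to $+\infty$ if $y_j\ge c_j$. We write $(\bar x,\bar y)$ for an optimal solution and $\bar f$ for its value. The ratio $y_j/c_j$ is the *utilization* of arc $j$.

For arc prices $u\ge0$, an oracle returns a shortest path $x^k(u)$ for every $k$, of cost $\Pi^k(u):=\min_{x\in X^k}u^\top x$. The marginal costs of the empty network are $1/c:=(1/c_j)_j$. We set

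$$\Pi_0^k:=\Pi^k(1/c),\qquad \Pi_0:=\sum_k\Pi_0^k .$$

Since $f_j(y_j)\ge y_j/c_j$, the *zero-load delay* $\Pi_0$ is at most $\bar f$.

Lemaréchal, Ouorou and Petrou [16] solve the dual of (1.1) with a separate cutting-plane model for each $\Pi^k$. Their test problems have from 22 to 2000 arcs and from 23 to 2881 commodities, yet all are solved in 3 to 12 iterations. Larsson and Patriksson [15] also observed that few shortest path searches suffice in traffic assignment. This raises our question. *Is there an iteration bound that ignores the size of the network, and does it depend on keeping the commodities separate?*

### 1.2 Known complexity results: outline

The bounds that we know fall into four groups.

(i) Flow deviation [9] and its fully corrective versions converge at the Frank-Wolfe rate $O(1/S)$ [12]. Bundle methods have essentially the same guarantee on strongly concave duals [4, 6]. The constants grow with the *width*, the largest utilization that a routing can produce. For Dantzig-Wolfe methods, width can be traded for a factor of order $n$ [10], but it cannot simply be removed [13].

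(ii) Linear rates hold on polytopes [14], and have been applied to bundle methods [7]. They involve condition numbers that deteriorate with the size. For instance, a product of $K$ equal polytopes has a pyramidal width $\sqrt K$ times smaller than each factor [11].

(iii) If each commodity can receive only $p$ new paths, exact path generation ends within $Kp+1$ iterations. This is the counting argument for multicut methods [1].

(iv) Accelerated exponential weights achieve $O(1/S^2)$ [18]. They spread flow over all paths instead of generating shortest ones, and their constants depend on the network.

### 1.3 The results

Our main result, Corollary 3.5, concerns exact master problems. If utilizations are at most $\rho$ and each commodity receives at most $p$ new paths, then

$$f(y^S)-\bar f\le\frac{64\,p^2}{(1-\rho)^3S^2}\,\Pi_0 . \tag{1.2}$$

The rate is thus that of an accelerated method, although the algorithm has no momentum. The bound involves neither $n$, nor $K$, nor the width. The number $p$ counts the paths actually generated, and it can be replaced by four times a cubic mean over the commodities. The underlying Theorem 3.4 covers all costs of bounded elasticity, a parameter that we borrow from Fischer, Räcke and Vöcking [8].

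The proof gains the factor $p/S$ twice. At a typical iteration, at most about a fraction $p/S$ of the traffic finds a new path, and only that traffic can account for the error. Moreover, each of these commodities was routed along true shortest paths at most $2p$ iterations earlier. So short a period typically contains only a fraction of order $p/S$ of the total progress, which limits how far prices have moved.

Section 2 states the algorithm and Sect. 3 proves (1.2). Section 4 treats the Newton-cutting-plane algorithm, for which [16] proves convergence without a rate. Section 5 shows that (1.2) is sharp in $p$, $\rho$ and $S$ simultaneously. Section 6 shows that no such bound holds when the commodities share one model, and Sect. 7 discusses the limits of these results.

## 2 Lagrangian relaxation and path generation

Fix $\rho\in\,]0,1[$ such that $\bar y\le\rho c$, and set

$$\chi:=(1-\rho)^{-2},\qquad U:=\{u\in\mathbb R^n:\ 1\le c_ju_j\le\chi,\ j=1,\dots,n\}.$$

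The box $U$ consists of the gradients $\nabla f(y)$ with $0\le y\le\rho c$. Relaxing the coupling constraint of (1.1) gives, on $U$, the dual function [16, Sect. 2]

$$\theta=\Phi+\Pi,\qquad \Phi(u):=-\sum_j\big(\sqrt{c_ju_j}-1\big)^2,\qquad \Pi:=\sum_k\Pi^k .$$

Its maximum is $\bar f$, attained at $\nabla f(\bar y)\in U$. A *bundle* $\mathcal B^k$ is a set of paths of commodity $k$. It defines the model $\hat\Pi^k(u):=\min_{x\in\mathcal B^k}u^\top x$, and we put $\hat\Pi:=\sum_k\hat\Pi^k$. If $\mathcal B^k$ contains $x^k(1/c)$, then

$$\Pi^k(u)\le\hat\Pi^k(u)\le\chi\,\Pi^k_0\qquad\text{for all }u\in U. \tag{2.1}$$

We first study the disaggregate simplicial decomposition of [15].

**Algorithm 2.1** (Exact masters) Start from bundles that contain the paths $x^k(1/c)$ and support a routing of finite cost. For $s=1,2,\dots$ do the following.

STEP 1 (*Master*). Minimize $f(\sum_kx^k)$ over $x^k\in\operatorname{conv}\mathcal B^k$. Call the solution $(x^{k,s})_k$, and set $y^s:=\sum_kx^{k,s}$ and $u^s:=\nabla f(y^s)$.

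STEP 2 (*Oracle*). For each $k$, add $x^k(u^s)$ to $\mathcal B^k$.

Commodity $k$ is *quiet* at iteration $s$ if the path returned is already in its bundle. We denote by $N_s$ the set of commodities that are not quiet. Given a horizon $S$, let $p_k$ be the number of $s\le S$ with $k\in N_s$. This is smaller than the number of paths of commodity $k$.

**Remark 2.2** (Capped prices) Let $f_j^\rho$ coincide with $f_j$ on $[0,\rho c_j]$ and continue along its tangent afterwards. A routing with $y\le\rho c$ satisfies the same optimality conditions for $f$ and for $f^\rho$. Hence $\bar y$ also minimizes $f^\rho$, and a run on $f$ with all $y^s\le\rho c$ is also a run on $f^\rho$.

In any run on $f^\rho$ we have $u^s\in U$ and $\Phi(u^s)+\hat\Pi(u^s)=f^\rho(y^s)$. By weak duality, $u^s$ maximizes $\Phi+\hat\Pi$ over $U$. Algorithm 2.1 is therefore the scheme of [16] with $\Phi$ itself in place of its quadratic approximation.

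## 3 Rate of convergence

Until Corollary 3.5, the $f_j$ are arbitrary convex, nondecreasing $C^1$ functions on $\mathbb R_+$ such that, for some $\sigma\ge1$,

$$f_j'(b)-f_j'(a)\le\sigma f_j'(b)\,\frac{b-a}{b}\qquad\text{for }0\le a<b. \tag{3.1}$$

By Bernoulli's inequality, (3.1) holds when $f_j'(y)/y^\sigma$ is nonincreasing, that is, when the marginal cost has elasticity at most $\sigma$. This covers polynomial marginal costs of degree at most $\sigma$ with nonnegative coefficients. It also covers $f^\rho$ with $\sigma=2/(1-\rho)$, because the elasticity is $2y/(c_j-y)$ below $\rho c_j$ and zero above.

Put $D_j(a,b):=f_j(a)-f_j(b)-f_j'(b)(a-b)\ge0$. The following inequality replaces the usual Lipschitz property of the gradient.

**Lemma 3.1** *For $a,b\ge0$ and $\mu>0$,*

$$a\,|f_j'(a)-f_j'(b)|\le\mu\,a\max\{f_j'(a),f_j'(b)\}+\frac{\sigma}{2\mu}D_j(a,b).$$

*Proof* Let $g:=|f_j'(a)-f_j'(b)|$ and $m:=\max\{f_j'(a),f_j'(b)\}$. We may assume $a,g>0$. For $y$ between $a$ and $b$, (3.1) gives $|f_j'(y)-f_j'(a)|\le\sigma m|y-a|/a$. Hence

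$$|f_j'(y)-f_j'(b)|\ge g-\sigma m|y-a|/a .$$

The right-hand side is nonpositive at $y=b$. Integrating its positive part between $a$ and $b$ gives $D_j(a,b)\ge ag^2/(2\sigma m)$. Now use $g\le\mu m+g^2/(4\mu m)$. □

### 3.1 Sharing the error among the commodities

Let $\Delta_s:=f(y^s)-\bar f$, which is nonincreasing in $s$, and let $\pi^k_s:=(u^s)^\top x^{k,s}$. Optimality in Step 1 says that $x^{k,s}$ minimizes $(u^s)^\top x$ over the current set $\operatorname{conv}\mathcal B^k$. Bundles only grow, so for $r<s$

$$\pi_s^k\le(u^s)^\top x^{k,r},\qquad\text{and hence}\qquad\sum_jD_j(y^r_j,y^s_j)\le\Delta_r-\Delta_s. \tag{3.2}$$

If $k$ is quiet at iteration $r$, then

$$\pi^k_r=\Pi^k(u^r)\le(u^r)^\top\bar x^k. \tag{3.3}$$

With the convention $0/0=0$, define the share of commodity $k$ in the error by

$$\Delta^k_s:=\pi^k_s-(u^s)^\top\bar x^k-\sum_j\frac{\bar x^k_j}{\bar y_j}D_j(\bar y_j,y^s_j).$$

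We have $\Delta_s=(u^s)^\top(y^s-\bar y)-\sum_jD_j(\bar y_j,y_j^s)\le\sum_k\Delta_s^k$. Quiet commodities have nonpositive shares by (3.3). Therefore

$$\Delta_s\le\sum_{k\in N_s}\Delta_s^k,\qquad\text{and clearly}\qquad\Delta^k_s\le\pi^k_s. \tag{3.4}$$

The next lemma bounds a share by looking back to a quiet iteration. It uses only the flows $x^{k,r}$ and $\bar x^k$, and never loads a whole demand on a newly found path. This is why the width does not appear.

**Lemma 3.2** *Let $r<s$. There are numbers $\lambda^k_j\ge0$ with $\sum_k\lambda_j^k\le1$ for every $j$, such that every commodity $k$ that is quiet at iteration $r$ satisfies*

$$\Delta_s^k\le2\mu\,\pi^k_s+\frac{\sigma}{2\mu}\sum_j\lambda^k_jD_j(y^r_j,y^s_j)\qquad\text{for all }\mu>0.$$

*Proof* Let $J^+$ be the set of arcs with $u^s_j\ge u^r_j$, and let $J^-$ be its complement. Take $\lambda^k_j:=x^{k,r}_j/y^r_j$ on $J^+$ and $\lambda_j^k:=\bar x^k_j/\bar y_j$ on $J^-$. By (3.4) we may assume $\mu<1$. Write $e_j:=\frac\sigma{2\mu}D_j(y_j^r,y_j^s)$.

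For $j\in J^+$, Lemma 3.1 gives $y^r_j[(1-\mu)u_j^s-u_j^r]\le e_j$. For $j\in J^-$ the bracket is negative. Multiplying by $x_j^{k,r}/y_j^r$, summing and using (3.2), we get

$$(1-\mu)\pi^k_s\le(1-\mu)(u^s)^\top x^{k,r}\le\pi^k_r+\sum_{j\in J^+}\lambda^k_je_j. \tag{3.5}$$

For $j\in J^-$ we have $y_j^s<y_j^r$, and Lemma 3.1 gives $y^r_j[(1-\mu)u^r_j-u^s_j]\le e_j$. We claim that

$$\bar y_j\,[(1-\mu)u_j^r-u_j^s]\le e_j+D_j(\bar y_j,y_j^s).$$

This is clear if $\bar y_j\le y_j^r$. Otherwise it follows from

$$(\bar y_j-y_j^r)(u^r_j-u^s_j)\le\int_{y^s_j}^{\bar y_j}\big(f_j'(y)-u_j^s\big)\,dy=D_j(\bar y_j,y_j^s).$$

For $j\in J^+$ the bracket in the claim is nonpositive. Multiplying by $\bar x^k_j/\bar y_j$, summing and using (3.3), we get

$$(1-\mu)\pi^k_r\le(1-\mu)(u^r)^\top\bar x^k\le\pi^k_s-\Delta^k_s+\sum_{j\in J^-}\lambda_j^ke_j. \tag{3.6}$$

Together, (3.5) and (3.6) give $(1-\mu)^2\pi^k_s\le\pi^k_s-\Delta_s^k+\sum_j\lambda^k_je_j$. The result follows since $1-(1-\mu)^2\le2\mu$. □

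For a set $\mathcal K$ of commodities, put

$$A_s(\mathcal K):=\max\Big\{0,\sum_{k\in\mathcal K\cap N_s}\Delta^k_s\Big\},\qquad H_s(\mathcal K):=\sum_{k\in\mathcal K\cap N_s}\pi^k_s .$$

By (3.4), $A_s(\mathcal K)\le H_s(\mathcal K)$.

**Lemma 3.3** *Let $P\ge1$ be an integer with $p_k\le P$ for all $k\in\mathcal K$. If $2P<s\le S$, then*

$$A_s(\mathcal K)^2\le8\sigma\,H_s(\mathcal K)\,(\Delta_{s-2P}-\Delta_s).$$

*Proof* Each $k\in\mathcal K\cap N_s$ is quiet at $P$ or more of the iterations $r=s-2P,\dots,s-1$. Average Lemma 3.2 over $P$ such iterations, then sum over $k$. For each $r$ and $j$ the weights $\lambda_j^k$ add up to at most 1, so (3.2) gives

$$A_s(\mathcal K)\le2\mu H_s(\mathcal K)+\frac{\sigma}{2\mu P}\sum_{r=s-2P}^{s-1}(\Delta_r-\Delta_s)\le2\mu H_s(\mathcal K)+\frac\sigma\mu(\Delta_{s-2P}-\Delta_s).$$

Take the infimum over $\mu>0$. □

### 3.2 Summing over the iterations

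**Theorem 3.4** *Assume (3.1), and let $q_k\ge\pi_s^k$ for all $s\le S$. Partition the commodities into classes $\mathcal K_i$, and set $P_i:=\max_{k\in\mathcal K_i}p_k$ and $Q_i:=\sum_{k\in\mathcal K_i}q_k$. Then Algorithm 2.1 satisfies*

$$\Delta_S\le\frac{32\,\sigma}{S^2}\Big(\sum_iP_i\sqrt{Q_i}\Big)^2 .$$

*Proof* Assume $\Delta_S>0$, and discard the classes with $P_i=0$, which meet no $N_s$. Set $\zeta_s:=1/\Delta_s$ for $1\le s\le S$ and $\zeta_s:=0$ for $s\le0$. This sequence is nondecreasing. We claim that, for all $i$ and $1\le s\le S$,

$$\min\{1,\zeta_sA_s(\mathcal K_i)\}^2\le16\,\sigma H_s(\mathcal K_i)\,(\zeta_s-\zeta_{s-2P_i}). \tag{3.7}$$

If $\zeta_{s-2P_i}\ge\zeta_s/2$, then $s>2P_i$ and $\Delta_{s-2P_i}-\Delta_s\le2\Delta_s^2(\zeta_s-\zeta_{s-2P_i})$. Lemma 3.3 then gives (3.7). Otherwise, the left-hand side is at most $\zeta_sH_s(\mathcal K_i)\le2H_s(\mathcal K_i)(\zeta_s-\zeta_{s-2P_i})$, and (3.7) holds again.

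By (3.4), $\sum_i\zeta_sA_s(\mathcal K_i)\ge1$, hence $\sum_i\min\{1,\zeta_sA_s(\mathcal K_i)\}\ge1$. Sum this over $s$, and apply (3.7) and the Cauchy-Schwarz inequality:

$$S\le4\sqrt\sigma\sum_i\Big(\sum_{s=1}^SH_s(\mathcal K_i)\Big)^{1/2}\Big(\sum_{s=1}^S(\zeta_s-\zeta_{s-2P_i})\Big)^{1/2}.$$

The first inner sum is at most $P_iQ_i$. The second telescopes and is at most $2P_i\zeta_S$. Thus $S\le\sqrt{32\sigma\zeta_S}\,\sum_iP_i\sqrt{Q_i}$. □

We now return to Kleinrock's function.

**Corollary 3.5** *Suppose $\bar y\le\rho c$, and let $p$ be either of the numbers*

$$\max_kp_k,\qquad 4\Big(\sum_k\frac{\Pi_0^k}{\Pi_0}\,p_k^3\Big)^{1/3}.$$

(a) *Every run of Algorithm 2.1 on $f^\rho$ satisfies $f^\rho(y^S)-\bar f\le64p^2\Pi_0/((1-\rho)^3S^2)$.*

(b) *Every run on $f$ with $y^s\le\rho c$ for all $s\le S$ satisfies (1.2).*

*Proof* By Remark 2.2, (b) follows from (a). For (a), apply Theorem 3.4 with $\sigma=2/(1-\rho)$ and $q_k=\chi\Pi^k_0$, as (2.1) permits. A single class gives the first choice of $p$.

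For the second, write $p=4m$. Take $\mathcal K_0:=\{k:p_k\le m\}$ and $\mathcal K_i:=\{k:2^{i-1}m<p_k\le2^im\}$ for $i\ge1$, omitting empty classes. The weights $w_i:=\sum_{k\in\mathcal K_i}\Pi_0^k/\Pi_0$ satisfy $\sum_{i\ge1}8^{i-1}w_i\le1$. By Cauchy-Schwarz,

$$\sum_{i\ge0}P_i\sqrt{w_i}\le m+m\Big(\sum_{i\ge1}4^i/8^{i-1}\Big)^{1/2}=(1+\sqrt8)\,m\le p. \qquad\square$$

## 4 The Newton-cutting-plane algorithm

We now consider Algorithm 6.1 of [16], with step halving. Our only change is to bound the prices from above, through the box $U$. The parameters satisfy $0<\kappa'\le\kappa$, $\kappa+\kappa'\le1$ and $\underline\delta>0$.

**Algorithm 4.1** (`Ncp` on $U$) Start from the center $\hat u=1/c$ and the bundles $\mathcal B^k=\{x^k(1/c)\}$.

STEP 1 (*Quadratic master*). Let $\tilde\Phi$ be the second-order expansion of $\Phi$ at $\hat u$, and let $v$ maximize $\tilde\Phi+\hat\Pi$ over $U$. Set $\delta:=\tilde\Phi(v)+\hat\Pi(v)-\theta(\hat u)$. Stop if $\delta\le\underline\delta$.

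STEP 2 (*Backtracking*). Try $u^+:=\hat u+t(v-\hat u)$ for $t=1,\frac12,\frac14,\dots$ until one of the following holds:

$$\theta(u^+)\ge\theta(\hat u)+\kappa t\delta, \tag{4.1}$$

$$\Pi(u^+)\le(1-t)\Pi(\hat u)+t\hat\Pi(v)-\kappa't\delta. \tag{4.2}$$

If (4.1) holds, move $\hat u$ to $u^+$ (*ascent step*). Otherwise keep $\hat u$ (*null-step*).

STEP 3 (*Update*). Add each $x^k(u^+)$ to $\mathcal B^k$ and return to Step 1.

The sets $N_s$ and the counts $p_k$ are defined as before, now over the whole run.

**Theorem 4.2** *Suppose $\bar y\le\rho c$. Let $\omega\ge1$ satisfy $\sum_kx^k\le\omega c$ for all choices of $x^k\in X^k$, and let $\underline\delta=\varepsilon\Pi_0$ with $0<\varepsilon<1$. Then Algorithm 4.1 stops after at most*

$$C\Big(1+\log\frac1\varepsilon+\sqrt{\frac{\omega\bar p}{\varepsilon}}\Big)\quad\text{iterations, where }\ \bar p:=\sum_k\frac{\Pi^k_0}{\Pi_0}\,p_k .$$

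*Each iteration calls the oracle at most $C$ times, and the final center satisfies $\bar f-\theta(\hat u)\le\varepsilon\Pi_0/(1-\rho)^3$. The constant $C$ depends only on $\rho$, $\kappa$ and $\kappa'$.*

*Proof* Put $\nu:=(1-\rho)^3$, $\|h\|^2:=\sum_jc_j^2h_j^2$ and $\|z\|_*^2:=\sum_jz_j^2/c_j^2$. On $U$, the Hessian of $-\Phi$ is diagonal, with entries in $[\nu c_j^2/2,\ c_j^2/2]$. At a point $\hat u+h\in U$, both $\Phi$ and $\tilde\Phi$ therefore lie below their common tangent at $\hat u$ by an amount between $\nu\|h\|^2/4$ and $\|h\|^2/4$. For $0\le t\le\nu$ this gives

$$\Phi(\hat u+th)-\Phi(\hat u)\ge t\,[\tilde\Phi(\hat u+h)-\Phi(\hat u)], \tag{4.3}$$

and the same inequality with $\Phi$ and $\tilde\Phi$ exchanged.

*Ascent steps.* If $t\le\nu$ and (4.2) fails, adding (4.3) with $h=v-\hat u$ shows that (4.1) holds, as in [16, Lemma 7.1]. Step 2 thus ends with $t\ge\nu/2$, which bounds the number of oracle calls.

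Let $\bar u$ maximize $\theta$ over $U$, and evaluate $\tilde\Phi+\hat\Pi$ at $\hat u+\nu(\bar u-\hat u)$. The exchanged form of (4.3), the inequality $\hat\Pi\ge\Pi$ and the concavity of $\Pi$ give $\delta\ge\nu(\bar f-\theta(\hat u))$. This proves the claim on the final center.

Let $G_i:=\nu(\bar f-\theta(\hat u))$ at the $i$th center, and let $E_i:=\max\{\underline\delta,G_i\}$. Every non-stopping iteration at this center has $\delta\ge E_i$. By (4.1), $G_{i+1}\le G_i-\alpha E_i$ with $\alpha:=\kappa\nu^2/2$. So $G_i$ contracts by the factor $1-\alpha$ while it exceeds $\underline\delta$, and at most $1+1/\alpha$ centers have $G_i\le\underline\delta$. Also $G_1\le\nu\chi\Pi_0\le\Pi_0$, by (2.1) and $\Phi\le0$. Hence there are at most $2+(1+\log(1/\varepsilon))/\alpha$ centers, and

$$\sum_i1/E_i\le3/(\alpha\underline\delta). \tag{4.4}$$

*Null-steps.* Consider a null-step at iteration $s$. By the minimax theorem, there are $\hat x^k\in\operatorname{conv}\mathcal B^k$, with sum $\hat x$, such that $v^\top\hat x^k=\hat\Pi^k(v)$ and $v$ maximizes $\tilde\Phi(u)+u^\top\hat x$ over $U$.

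Let $x^+:=\sum_kx^k(u^+)$. Since $\Pi(u^+)\ge(1-t)\Pi(\hat u)+t\,v^\top x^+$, test (4.2) gives $v^\top(x^+-\hat x)\le-\kappa'\delta$, which is [16, Lemma 7.5]. Quiet commodities contribute nonnegative terms to the left-hand side, so they can be dropped:

$$v^\top z\le-\kappa'\delta,\qquad\text{where }z:=\sum_{k\in N_s}\big(x^k(u^+)-\hat x^k\big).$$

Let $w_s:=\sum_{k\in N_s}\Pi_0^k$. By (2.1), both $v^\top\hat x^k$ and $(u^+)^\top x^k(u^+)$ are at most $\chi\Pi_0^k$. Since $v,u^+\ge1/c$ and $|z_j|\le\omega c_j$, we obtain

$$\kappa'\delta\le\chi w_s,\qquad\|z\|_*^2\le\omega\sum_j|z_j|/c_j\le2\omega\chi w_s .$$

For $\gamma\in[0,1]$, the updated model $\hat\Pi$ is at most $u^\top(\hat x+\gamma z)$. The next value $\delta^+$ of $\delta$ therefore satisfies

$$\delta^+\le\delta+\max_u\Big\{\gamma u^\top z-\frac\nu4\|u-v\|^2\Big\}\le\delta-\gamma\kappa'\delta+\frac{2\gamma^2\omega\chi w_s}{\nu}.$$

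Choose $\gamma=\kappa'\nu\delta/(4\omega\chi w_s)\le1$. Unless the next iteration stops, we get

$$\frac1{\delta^+}\ge\frac1\delta+\frac{\kappa'^2\nu}{8\omega\chi w_s}.$$

Let $\mathcal N$ be the set of null-steps that are not immediately followed by the stop. Telescoping at each center and using (4.4),

$$\sum_{s\in\mathcal N}\frac1{w_s}\le\frac{24\,\omega\chi}{\kappa'^2\nu\alpha\,\varepsilon\Pi_0}.$$

On the other hand, $\sum_sw_s=\bar p\,\Pi_0$. By Cauchy-Schwarz, $|\mathcal N|^2\le24\,\omega\chi\bar p/(\kappa'^2\nu\alpha\varepsilon)$. □

Because $\bar p$ never exceeds the number of iterations, Theorem 4.2 contains a bound $O(\omega/\varepsilon)$ of the classical type. It improves on that bound whenever most answers of the oracle are paths already known.

## 5 Sharpness

A *marginal-cost method* starts from the paths $x^k(1/c)$. In each round, it chooses any routing of finite delay on the known paths and calls the oracle at the corresponding $\nabla f(y)$. Flow deviation, gradient projection with path generation and Algorithm 2.1 have this form.

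The construction below combines a chain, as in the classical lower bound for smooth minimization [17], with narrow decoy arcs that delay the discovery of each link.

**Theorem 5.1** *Let $\rho\in[\frac12,1[$, and let $p\ge1$ and $S\ge p/(1-\rho)$ be integers. There is a network, with one destination and $p+1$ paths per commodity, that has the following properties.*

(a) *After $S$ rounds of any marginal-cost method, every routing on the known paths satisfies*

$$f(y)-\bar f\ge\frac{p^2}{400\,(1-\rho)^3S^2}\,\Pi_0 .$$

(b) *The optimum and all iterates of Algorithm 2.1 have utilizations at most $\rho$.*

*Proof* Put $\eta:=1-\rho$, $R:=\lfloor S/p\rfloor+1$, $K:=2R-1$ and $\xi:=\lceil p/\eta^3\rceil+2$. Note that $1/\eta\le R\le2S/p$. Let $M$ be a large integer.

For $i=0,\dots,K$, *trunk* $i$ is a series of $M$ arcs of capacity 1, leading from a node $a_i$ to the destination. A *road of length* $\ell$ is a series of $\ell W$ arcs of capacity $W$. We take the integer $W$ so large that the marginal cost $\ell(1-y/W)^{-2}$ of each road below lies in $[\ell,\ell+1]$ for $0\le y\le1$. Commodity $k=1,\dots,K$ has demand $\rho$ and its own origin, which is joined

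- to $a_k$ by a *home road* of length $3M$;
- to $a_{k-1}$ by $p-1$ *decoys*, which are single arcs of capacity $1/(3M+\xi)$;
- to $a_{k-1}$ by a *transfer road* of length $3M+2\xi$.

At zero load the home paths are the unique shortest ones, so $\Pi_0=4MK\rho\le8MR\rho$.

*Order of discovery.* We show by induction on the rounds that commodity $k\ge2$ receives no new path while the transfer road of $k-1$ is unknown. At the start of such a round, commodities $k$ and (if it exists) $k+1$ know only their home paths, by the induction hypothesis. Trunk $k$ then has load $\rho$, and the home path of $k$ has length at most $3M+1+M\eta^{-2}$.

Trunk $k-1$ can have lost flow only through decoys, so its load is at least $\rho-p/(3M)$. Its marginal cost is therefore at least $M\eta^{-2}-p\eta^{-3}$. Every other path of $k$ thus has length at least $3M+2+M\eta^{-2}$, which completes the induction.

An unknown decoy carries no flow, so it is strictly shorter than the transfer road parallel to it. A commodity therefore finds its transfer road only after all its decoys. It follows that the transfer road of $k$ is not found before round $kp$.

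*The error.* Since $S<Rp$, no commodity $k\ge R$ knows its transfer road after $S$ rounds, and those with $k>R$ know only their home paths. Trunks $R,\dots,2R-1$ then carry at least $R\rho-p/M$ in total, while trunks $0,\dots,R-1$ carry at least $(R-1)\rho$. Reaching a trunk costs at least $3M$ per unit of flow. With $\varphi(y):=y/(1-y)$ and $b:=\rho/(2R)$, Jensen's inequality gives

$$f(y)/M\ge3K\rho+R\,\varphi\big(\rho-p/(MR)\big)+R\,\varphi(\rho-2b).$$

For comparison, let each commodity $k$ send the fraction $k/(2R)$ along its home road and the rest along its transfer road. Every trunk then has load $\rho-b$, so

$$\bar f/M\le K\rho\,\big(3+(2\xi+1)/M\big)+2R\,\varphi(\rho-b).$$

As $M\to\infty$, the difference of these two bounds tends to

$$\frac{2Rb^2}{\eta(\eta+b)(\eta+2b)}\ge\frac{\rho^2}{6R\eta^3},$$

where we used $b\le\eta/2$. Dividing by $8R\rho\ge\Pi_0/M$ leaves $\rho/(48R^2\eta^3)\ge p^2/(384\,\eta^3S^2)$. This proves (a) for large $M$.

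*Utilizations.* Each routing in (b) is optimal over a set of paths that contains the home paths. Hence no used path is longer than the corresponding home path. In particular, commodity $k$ uses trunk $k-1$ only if that trunk is less loaded than trunk $k$. A most loaded trunk therefore carries home traffic only, and all trunk loads are at most $\rho$.

A used decoy has marginal cost at most $3M+1+M\eta^{-2}\le(3M+\xi)\eta^{-2}$, so its utilization is at most $\rho$. Roads have utilization at most $\rho/W$. □

## 6 One model for all commodities

Remark 6.2 of [16] describes a cheaper *compound* model, which stores only the sums $\sum_kx^k(u^s)$. The compound version of Algorithm 2.1 starts from $\sum_kx^k(1/c)$ and minimizes $f$ over the convex hull of all the sums found so far. This is the extremal flows method of [2], with no column ever discarded.

Corollary 3.5 has no counterpart for this method. Our example is a binary counter of Klee-Minty type. For exponential examples concerning Wolfe's method, which does discard columns, see [3, 5].

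**Theorem 6.1** *For every $K\ge2$ there is a network with $K$ commodities, each having two paths, such that the following holds when the oracle breaks ties in favor of the second path. The compound method satisfies*

$$f(y^s)-\bar f\ge\frac{\Pi_0}{10K}\ge\frac{\bar f}{20K}\qquad\text{for }s=1,\dots,2^{K-1}.$$

*These iterates and the optimum have utilizations at most $1/2$. The second iterate of Algorithm 2.1 is optimal.*

*Proof* A *link of weight* $a$ is a series of $aM$ arcs of equal capacity, where $M$ is a common denominator of the weights below. The commodities have unit demands and use disjoint subnetworks, each made of two parallel links. Put $\gamma_k:=(8K)^{k-K}$ for $0\le k<K$.

Every first link has weight 1 and capacity 2. For $k<K$, the second link has weight $(2-1/K)\gamma_k$ and capacity $\gamma_k$. For $k=K$ it has weight 2 and capacity 2. The first links are the shortest at zero load, and $\Pi_0=MK/2$.

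Let $z_k$ be the flow on the second link of commodity $k$. Then $f=M\sum_kF_k(z_k)$, where the $F_k$ are strictly convex, $F_k(0)=1$, and

$$F_k'(z)=\frac{2-1/K}{(1-z/\gamma_k)^2}-\frac2{(1+z)^2}\quad(k<K),\qquad F_K(z)=\frac{1-z}{1+z}+\frac{2z}{2-z}.$$

In particular $\bar f\le MK=2\Pi_0$. In these variables, the oracle returns the 0-1 vector whose $k$th entry is 1 exactly when $F_k'(z_k)\le0$. We have $F_k'(0)=-1/K$ for $k<K$ and $F_K'(0)=-1$. The first call thus reveals every second path, which proves the assertion on Algorithm 2.1.

Let $\beta_k$ be the zero of $F_k'$. We shall use

$$F_k'(\gamma_k/2)>2\quad(k<K),\qquad\sum_{1\le i<k}\gamma_i/2<\gamma_{k-1}\le\beta_k\quad(k\le K). \tag{6.1}$$

Only the last inequality needs comment. Put $\tau:=1/(8K)$. For $k<K$ it follows from $\gamma_{k-1}=\tau\gamma_k\le\tau$ and $(1-\tau)^2/(1+\tau)^2\ge1-4\tau=1-1/(2K)$. For $k=K$ it follows from $F_K'(1/16)<0$.

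For $0\le s<2^{K-1}$, write $s=\sum_{k\in I(s)}2^{k-1}$. Let $v^s\in\{0,1\}^K$ vanish exactly on $I(s)$. We prove by induction that iteration $s+1$ has the columns $0,v^0,\dots,v^{s-1}$ and returns $v^s$. The case $s=0$ was seen above. For $s\ge1$, put $I:=I(s)$ and $m:=\max I$.

*A candidate.* For $\lambda\in[0,2]$ and $k\in I$, let $z_k(\lambda)\in[\beta_k,\gamma_k/2]$ solve $F_k'=\lambda$. Set $Z(\lambda):=\sum_{k\in I}z_k(\lambda)$. By (6.1), $Z(\lambda)<\gamma_m\le\beta_j$ for all $j>m$. The continuous function $\lambda\mapsto-\sum_{j>m}F_j'(Z(\lambda))$ therefore takes its values in $]0,2[$, and it has a fixed point $\lambda>0$. With $Z:=Z(\lambda)$, define

$$z_k:=z_k(\lambda)\ \ (k\in I),\qquad z_j:=\beta_j\ \ (j<m,\ j\notin I),\qquad z_j:=Z\ \ (j>m).$$

*Feasibility.* For $k\in I$, let $\Gamma_k$ be the face of $[0,1]^K$ on which $v_k=1$, $v_i=0$ for $i\in I\setminus\{k\}$, and $v_j=1$ for $j>k$ with $j\notin I$. Each vertex of $\Gamma_k$ is some $v^r$ with $r<s$. Since $Z<1$ and $0$ is a column, the box $\sum_{k\in I}z_k\Gamma_k$ lies in the convex hull of the columns.

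The points of this box agree with $z$ on $I$ and beyond $m$. Each remaining coordinate $j$ ranges over $[\sum_{k\in I,\,k<j}z_k,\ Z]$. This interval contains $\beta_j$, by (6.1) and because $\beta_j\le\gamma_{m-1}\le\beta_m\le Z$. Hence $z$ is feasible for the master.

*Optimality.* The vector $g:=(F_k'(z_k))_k$ satisfies $g^\top z=\lambda Z-\lambda Z=0$. For $r<s$ we have $I\not\subset I(r)$ and $I(r)\subset\{1,\dots,m\}$, so

$$g^\top v^r=\lambda\,\big(|I\setminus I(r)|-1\big)\ge0 .$$

Thus $z$ is the unique solution of the master. The positive entries of $g$ are exactly those in $I$, so the oracle returns $v^s$. This completes the induction.

All these iterates, and the optimum $(\beta_k)_k$, have $z_k\le\gamma_k/2$ for $k<K$. This gives the bound on utilizations. Finally, the iterates have $z_K<\gamma_{K-1}\le1/16$. Since $F_K(z_K)\ge1-z_K$ and $F_K(1/4)=31/35$, their error is at least $M(4/35-1/16)>M/20=\Pi_0/(10K)$. □

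## 7 Conclusion

With exact masters, bounded utilization and a bounded number of generated paths per commodity, relative accuracy $\varepsilon$ takes $\Theta(1/\sqrt\varepsilon)$ iterations in the worst case over all networks, provided that each commodity has its own model. With a compound model, the same class of problems can take $2^{\Omega(1/\varepsilon)}$ iterations. Theorem 3.4 uses nothing about graphs beyond $X^k\subset\mathbb R^n_+$, so it also applies to other Dantzig-Wolfe decompositions whose blocks consume shared resources at costs satisfying (3.1).

These results have limits. We do not bound $p$ for a general graph, and our constants are too large to predict the iteration counts of [16]. What the theorems show is that size can affect the bound only through $p$ and $\rho$, and, for Algorithm 4.1, through the width. Theorem 5.1 does not cover methods that call the oracle at arbitrary prices. We also do not know whether the width can be removed from Theorem 4.2.

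## References

1. Birge, J.R., Louveaux, F.V.: A multicut algorithm for two-stage stochastic linear programs. Eur. J. Oper. Res. **34** (1988)
2. Cantor, D.G., Gerla, M.: Optimal routing in a packet-switched computer network. IEEE Trans. Comput. **C-23** (1974)
3. De Loera, J.A., Haddock, J., Rademacher, L.: The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential. arXiv:1710.02608 (2017)
4. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33** (2023)
5. Disser, Y., Mosis, N.: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680 (2026)
6. Du, Y., Ruszczyński, A.: Rate of convergence of the bundle method. J. Optim. Theory Appl. **173** (2017)
7. Fersztand, D., Sun, X.A.: The proximal bundle algorithm under a Frank-Wolfe perspective: an improved complexity analysis. Preprint (2024)
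8. Fischer, S., Räcke, H., Vöcking, B.: Fast convergence to Wardrop equilibria by adaptive sampling methods. SIAM J. Comput. **39** (2010)
9. Fratta, L., Gerla, M., Kleinrock, L.: The flow deviation method: an approach to store-and-forward communication network design. Networks **3** (1973)
10. Garg, N., Könemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput. **37** (2007)
11. Iommazzo, G., Martínez-Rubio, D., Criado, F., Wirth, E., Pokutta, S.: Linear convergence of the Frank-Wolfe algorithm over product polytopes. arXiv:2505.11259 (2025)
12. Jaggi, M.: Revisiting Frank-Wolfe: projection-free sparse convex optimization. In: Proc. ICML (2013)
13. Klein, P., Young, N.E.: On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput. **44** (2015)
14. Lacoste-Julien, S., Jaggi, M.: On the global linear convergence of Frank-Wolfe optimization variants. In: Proc. NIPS (2015)
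15. Larsson, T., Patriksson, M.: Simplicial decomposition with disaggregated representation for the traffic assignment problem. Transp. Sci. **26** (1992)
16. Lemaréchal, C., Ouorou, A., Petrou, G.: A bundle-type algorithm for routing in telecommunication data networks. Comput. Optim. Appl., DOI 10.1007/s10589-007-9160-7
17. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
18. Vu, D.Q., Antonakopoulos, K., Mertikopoulos, P.: Routing in an uncertain world: adaptivity, efficiency, and equilibrium. arXiv:2201.02985 (2022)
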